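# Limit Distributions of Two Bandwidth Selectors with Dependent Errors When Many Observations Are Left Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Marron (1991) gave normal limits for leave-$(2l+1)$-out cross-validation and for cross-validation partitioned into $g$ subgroups, with $l$ and $g$ fixed. We obtain limits that also allow any growth rates $l=o(n)$ and $g=o(n)$, respectively, for stationary errors with four moments and summable physical dependence coefficients. Unless $l=o(n^{4/5})$, the kernel is taken proportional to $(1-u^2)_+^\kappa$, $\kappa\ge2$. The rate changes at $l\asymp n^{4/5}$: the part of the selected bandwidth beyond the gap has relative fluctuations of order $n^{-1/10}(1+ln^{-4/5})^{-3/4}$. For these kernels, an explicit transformation of the selected bandwidth is consistent for the optimal bandwidth whenever $l\to\infty$ and $l=o(n)$. If the regression function has three continuous derivatives and the autocovariances satisfy $\sum|k|^{1/2}|\gamma(k)|<\infty$, then $l\asymp n^{10/11}$ gives relative error $O_p(n^{-2/11})$, in place of the usual $n^{-1/10}$. No pilot estimate or error model is used.

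*Key words and phrases.* Bandwidth selection, dependent errors, modified cross-validation, partitioned cross-validation, rate of convergence.

## 1. Introduction

Cross-validation judges a smoother by how well it predicts omitted observations. Serial correlation spoils this test, because the neighbors of an observation also predict its error. Modified cross-validation (MCV) therefore omits $l$ neighbors on each side. Partitioned cross-validation (PCV), due to Marron (1987), works within $g$ interlaced subsamples.

Chu and Marron (1991) compared the two methods for fixed $l$ and $g$, and for ARMA errors with all moments. In their comparison, MCV can be centered near the optimal bandwidth $h_M$, but has the slow relative rate $n^{-1/10}$ of Härdle, Hall and Marron (1988) for every $l$. PCV is less variable, but generally aims at the wrong bandwidth.

Later work let $l$ grow. Hart and Vieu (1990) proved first-order optimality in density estimation. Hall, Lahiri and Polzehl (1995) proved it in regression, for suitably chosen $l$ and mixing errors with all moments; they also allowed a long range of dependence. Benhenni, Girard and Louhichi (2021) obtained normal limits, at the classical rate, for Mallows and generalized cross-validation bandwidths. Their errors are martingale differences, hence uncorrelated, with more than sixteen moments. We know of no limit law for MCV when $l$ is comparable to, or larger than, $nh_M\asymp n^{4/5}$.

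Theorem 1 gives one limit law for MCV and PCV over the whole ranges $l=o(n)$ and $g=o(n)$. The errors have short-range dependence, may be nonlinear, and need four moments. For $l$ of order $n^{4/5}$ or more, we use the family $(1-u^2)_+^\kappa$, $\kappa\ge2$, which contains the biweight and triweight kernels. In that range the rate depends on $l$. MCV then predicts from two narrow windows at the edges of the gap, and determines their width with a relative error of the order of the square root of that width.

Theorem 2 converts this width into an estimate of $h_M$. Under a little more smoothness and a mild covariance condition, the estimate is correctly centered and converges faster than $n^{-1/10}$. Thus one method has the separate advantages of MCV and PCV. Theorem 3 returns to fixed $l$ and $g$. It recovers the constant centering of Chu and Marron under an extra smoothness condition, and shows that this condition cannot be dropped.

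Cross-validating one smoother and rescaling the result for another is an established idea. It underlies PCV, one-sided cross-validation [Hart and Yi (1998)] and the bimodal-kernel method for correlated errors of De Brabanter, Cao, Gijbels and Opsomer (2018). For independent data in density estimation, it gives the rate $n^{-1/4}$ of Savchuk, Hart and Sheather (2010) and the rate $n^{-2/11}$ of Bhattacharya and Hart (2016). What is new here is that the gap which protects against dependence also produces the faster rate.

Section 2 defines the selectors and Section 3 states the results. Section 4 works out an example, and Section 5 contains the proofs.

## 2. Regression model and bandwidth selectors

The observations are
$$Y_j=m(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad 1\le j\le n,$$
where the errors are stationary with mean zero and autocovariance $\gamma$. Let $\hat m$ be the Nadaraya–Watson estimator with kernel $K$ and bandwidth $h$. For a weight function $W$, let $h_M$ minimize
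$$d_M(h)=E\Big[n^{-1}\sum_j\{\hat m(x_j)-m(x_j)\}^2W(x_j)\Big]$$
over $n^{-1}\log n\le h\le1/\log n$.

Given integers $l\ge0$ and $g\ge1$, put $\eta=n/g$ and
$$w_k=\frac{K(k/(\eta h))\,1\{|k|>l\}}{\sum_{|i|>l}K(i/(\eta h))},\qquad
\mathrm{CV}(h)=n^{-1}\sum_j\Big(\sum_kw_kY_{j+gk}-Y_j\Big)^2W(x_j).$$
Under the assumptions below, only observed $Y$'s enter this sum once $n$ is large. Let $\hat h$ minimize $\mathrm{CV}$ and let $h_0$ minimize $E\,\mathrm{CV}$. For $g=1$, $\hat h$ is the MCV bandwidth. For $l=0$, $g^{-1/5}\hat h$ is the PCV bandwidth.

We use the coordinates
$$\lambda=l/\eta,\qquad \delta=h-\lambda,\qquad \nu=\eta\delta,\qquad\theta=\lambda/h.$$
Here $\lambda$ is the half-width of the gap, and each of the two remaining windows has width $\delta$ and holds about $\nu$ observations. A hat or a subscript $0$ means evaluation at $\hat h$ or $h_0$.

The following functions depend only on the kernel:
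$$R(\theta)=\frac{(1-\theta)\int_\theta^1K^2}{2(\int_\theta^1K)^2},\qquad
\mu(\theta)=\frac{\int_\theta^1u^2K}{\int_\theta^1K},$$
$$a=R+\theta(1-\theta)R',\qquad b=\mu^2-\tfrac12\theta\mu\mu',\qquad
c=5-3\theta-\theta(1-\theta)\{\log(b/a)\}'.$$
In particular, $a(0)=\int K^2$, $b(0)=(\int u^2K)^2$ and $c(0)=5$.

For $g=1$, define the *rescaled MCV bandwidth*
$$\tilde h_l=\Big[\frac{a(0)\,b(\hat\theta)}{b(0)\,a(\hat\theta)}\,\hat h^3\hat\delta^2\Big]^{1/5}.\tag{2.1}$$
It is a known function of $\hat h$ and $l/n$, and equals $\hat h$ when $l=0$.

## 3. Results

Call $K$ a *beta kernel* if it is proportional to $(1-u^2)_+^\kappa$ for some $\kappa\ge2$. Write $W_1=\int W$, $W_2=\int W^2$, $I=\int(m'')^2W$ and
$$S_g=\sum_k\gamma(gk),\qquad T=\sum_{k>l}\gamma(gk),\qquad
\Omega_g=\sum_{r=0}^{g-1}\Big(\sum_k\gamma(r+gk)\Big)^2,$$
$$U(\theta)=S_g\,a(\theta)-4K(0)T,\qquad N=\eta^{4/5}(1+l\eta^{-4/5})^{-3/2}.$$
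The assumptions are as follows.

**(A.1)** The function $m$ has two continuous derivatives on $(0,1)$.

**(A.2)** The kernel $K\in C^1(\mathbb R)$ is a symmetric probability density vanishing outside $[-1,1]$, and $K'$ is the integral of a function of bounded variation.

**(A.3)** The weight $W$ is nonnegative and Lipschitz, with compact support in $(0,1)$, and $I>0$.

**(A.4)** The errors are $\varepsilon_j=G((\xi_{j+i})_{i\in\mathbb Z})$, with iid $\xi_i$ and $E\varepsilon_0^4<\infty$. With a superscript $(u)$ indicating that $\xi_u$ is replaced by an independent copy,
$$\Theta(\varepsilon)=\sum_k\|\varepsilon_k-\varepsilon_k^{(0)}\|_4<\infty.$$
Also $S_1>0$.

**(A.5)** Each of $l$ and $g$ is constant or tends to infinity, $\eta\to\infty$ and $l/\eta\to0$. If both are constant, then $U(0)>0$.

**(A.6)** The search for $\hat h$ and $h_0$ is over $\nu\in[\nu^-,\nu^+]$, where
$$\nu^-\to\infty,\qquad\nu^-/N\to0,\qquad\nu^+/N\to\infty,\qquad\nu^+/\eta\to0.$$
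Either $K$ is a beta kernel, or $l/\nu^-\to0$.

The summands in (A.4) are the physical dependence coefficients of Wu (2005). They are summable for every causal ARMA process whose innovations have four moments. Since $N\le\eta^{4/5}$ and $N/\eta^{1/2}\to\infty$, the range $[\log\eta,\eta/\log\eta]$ is always allowed for a beta kernel. For other kernels, (A.6) can be met exactly when $l=o(\eta^{4/5})$.

To express the variance, define for $u\ge0$
$$P_\theta(u)=\frac{(1-\theta)K(\theta+(1-\theta)u)}{\int_\theta^1K},\qquad
\dot P_\theta(u)=-\frac{d}{du}\{uP_\theta(u)\}-\theta(1-\theta)\frac{d}{d\theta}P_\theta(u).$$
Let $Q_\theta(x)=\frac12P_\theta(|x|-\theta/(1-\theta))$ for $|x|>\theta/(1-\theta)$, and $Q_\theta(x)=0$ otherwise. Define $\dot Q_\theta$ from $\dot P_\theta$ in the same way, and put
$$J(\theta)=\int(Q_\theta*\dot Q_\theta-\dot Q_\theta)^2.$$
For beta kernels, Lemma 1 below shows that $a$, $b$, $c$ and $J$ extend to positive continuous functions on $[0,1]$.

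**THEOREM 1.** *Under* (A.1)–(A.6), *$\nu_0\asymp N$,*
$$\eta\,h_0^3\delta_0^2\,\frac{I\,b(\theta_0)}{W_1U(\theta_0)}\to1,\tag{3.1}$$
*and*
$$\frac{(g/\delta_0)^{1/2}}{\sigma_n}\Big(\frac{\hat h-\lambda}{h_0-\lambda}-1\Big)\Rightarrow N(0,1),\qquad
\sigma_n^2=\frac{8\,\Omega_gW_2J(\theta_0)}{\{W_1U(\theta_0)c(\theta_0)\}^2}.\tag{3.2}$$
*Here $\sigma_n$ is bounded away from zero and infinity, and*
$$(g/\delta_0)^{1/2}\asymp g^{2/5}n^{1/10}(1+l\eta^{-4/5})^{3/4}.$$

For the comparison with $h_M$, fix a compact interval $\mathcal D\subset(0,1)$ whose interior contains the support of $W$, and put
$$\omega(h)^2=\sup_{|y|\le h}\int_{\mathcal D}\{m''(x+y)-m''(x)\}^2dx,\qquad
\tilde\sigma^2(\theta)=\frac{8W_2J(\theta)}{25W_1^2a(\theta)^2}.$$
We shall also use the condition
$$\sum_k|k|^{1/2}|\gamma(k)|<\infty.\tag{3.3}$$

**THEOREM 2.** *Assume* (A.1)–(A.6), *with a beta kernel, $g=1$ and $l\to\infty$. Then $\tilde h_l/h_M\to1$ in probability. If* (3.3) *holds and $l\ge n^{1/5}$, the following are also true.*

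(a) *Suppose $\omega(h)=O(h^s)$, where $1/4<s\le1$. There are constants $\zeta_n=O\{(n^{-1/5}+l/n)^{2s}\}$ such that*
$$\frac{\log(\tilde h_l/h_M)-\zeta_n}{\tilde\sigma(\hat\theta)\,\hat\delta^{1/2}}\Rightarrow N(0,1).\tag{3.4}$$
*If $l=o(n^{(8s+2)/(8s+3)})$, one may take $\zeta_n=0$. If $l\asymp n^{(8s+2)/(8s+3)}$, then*
$$\tilde h_l/h_M-1=O_p(n^{-2s/(8s+3)}).$$

(b) *If $m\in C^4$ and $l\sim t\,n^{10/11}$ with $t>0$, then*
$$n^{2/11}\Big(\frac{\tilde h_l}{h_M}-1\Big)\Rightarrow
N\Big(-\frac{t^2\int m''m^{(4)}W}{20I},\ \tilde\sigma^2(1)\Big\{\frac{W_1S_1a(1)}{t^3I\,b(1)}\Big\}^{1/2}\Big).$$

(c) *Let $q\ge1$ be an integer, $m\in C^{2q+2}$ and $l\asymp n^{(8q+2)/(8q+3)}$. Let $\pi_1,\dots,\pi_q$ solve $\sum_j\pi_j=1$ and $\sum_j\pi_jj^{2k}=0$ for $1\le k<q$. Then*
$$h_M^{-1}\prod_{j=1}^q\tilde h_{jl}^{\,\pi_j}-1=O_p(n^{-2q/(8q+3)}).$$

**THEOREM 3.** *Assume* (A.1)–(A.6) *and* (3.3), *with $l$ and $g$ constant. Put $\varrho=\{U(0)/(S_1\int K^2)\}^{1/5}$.*

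(a) *If $\omega(h)=o(h^{1/4})$, then $n^{1/10}(g^{-1/5}\hat h/h_M-\varrho)$ has a normal limit with mean zero.*

(b) *If $g=1$ and $\varrho\ne1$, there is an $m$, with $m''$ Hölder continuous of order $1/4$, for which this variable has a normal limit with nonzero mean along a subsequence.*

REMARK 3.1. The exponent $2s/(8s+3)$ exceeds $1/10$ for every $s>1/4$. It equals $2/11$ for $s=1$, which covers $m\in C^3$. The exponent in Theorem 2(c) tends to $1/4$ as $q$ grows. We do not claim that these rates are best among all selectors. Plug-in rules, which use pilot estimates of $I$ and $S_1$, can be faster.

REMARK 3.2. The denominator in (3.4) contains nothing unknown. When $\zeta_n=0$ is allowed,
$$\tilde h_l\exp\{\pm z\,\tilde\sigma(\hat\theta)\hat\delta^{1/2}\}$$
is an asymptotic confidence interval for $h_M$, with $z$ a normal quantile. If also $l=o(n^{7/10})$, then $\hat h$ may replace $\tilde h_l$, because their ratio is $1+O(\hat\theta)$. If $l/n^{4/5}\to\infty$, rescaling is essential, since $\hat h/h_M\to\infty$.

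REMARK 3.3. The constant $\varrho$ is the centering constant in Theorem 1 of Chu and Marron (1991). The minimizers over their narrower search interval agree with ours with probability tending to one, provided that interval contains the limits in its interior. They assume only uniform continuity of $m''$. By Theorem 3(b), their statement then needs the center $g^{-1/5}h_0/h_M$ in place of $\varrho$.

Our variance agrees with theirs for MCV. Their printed PCV variance should be multiplied by $(\int K^2)^{7/5}$, as can also be seen by comparing their cases $g=1$ and $l=0$.

REMARK 3.4. For PCV, (3.2) establishes the rate $g^{2/5}n^{1/10}$ for growing $g=o(n)$. By (3.1), however, $g^{-1/5}\hat h/h_M$ then tends in probability to $\{\gamma(0)/S_1\}^{1/5}$. Thinning removes the correlation inside each window. A wide gap preserves that correlation and removes only the correlation with the predicted observation.

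## 4. An example

For a beta kernel, $P_1(u)=(\kappa+1)(1-u)_+^\kappa$, and
$$a(1)=\frac{(\kappa+1)^2}{2(2\kappa+1)},\qquad b(1)=\frac1{\kappa+2},\qquad c(1)=2.\tag{4.1}$$
Take the biweight kernel, $\kappa=2$, which up to scale is the kernel in the simulations of Chu and Marron. Then $a(0)/b(0)=35$. For $l/n^{4/5}\to\infty$, formula (2.1) becomes
$$\tilde h_l=\Big\{\frac{175}{18}\Big(\frac ln\Big)^3\Big(\hat h-\frac ln\Big)^2\Big\}^{1/5}\{1+O_p(\hat\delta/\lambda)\}.$$

With $l\asymp n^{10/11}$, the gap has width of order $n^{-1/11}$ and the windows have width of order $n^{-4/11}$. The remainder above is $O_p(n^{-3/11})$, so the closed form also obeys Theorem 2(b).

These are asymptotic statements, and no simulation evidence is offered. At a given $n$, the bandwidth, including the gap, must be less than the distance from the support of $W$ to the boundary.

## 5. Proofs

Write $f=m''$, $W_j=W(x_j)$ when $j$ is a design index, and $\Lambda=\nu^{-1}+h^3\delta$. Let $\partial=\nu\,d/d\nu$, with $n$, $l$ and $g$ held fixed. Then $\partial h=\partial\delta=\delta$ and $\partial\theta=-\theta(1-\theta)$, so that
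$$\partial(R/\nu)=-a/\nu,\qquad\partial(h^4\mu^2)=4h^3\delta b,\qquad\partial\log(h^3\delta^2b/a)=c.\tag{5.1}$$
Order symbols are uniform over the search range, on which $h\to0$. If $l$ is constant or $K$ is not a beta kernel, then also $\theta\to0$ uniformly. First derivatives in $\nu$ are locally Lipschitz, and statements about second derivatives hold almost everywhere. The letter $C$ denotes a generic constant.

The first lemma ensures that the limiting criterion has a single, nondegenerate minimum for every size of gap.

**LEMMA 1.** *The functions $a$, $b$, $c$ and $J$ are positive and continuous near $0$. For a beta kernel they are positive and continuous on $[0,1]$.*

PROOF. The first claim for $a$, $b$ and $c$ follows from their definitions. For a beta kernel, $P_\theta(u)$ is $(1-u)_+^\kappa$ times a smooth positive function of $(\theta,u)\in[0,1]^2$. This gives smoothness of $R$ and $\mu$, and the values (4.1). It remains to treat $0<\theta<1$.

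Fix $\lambda>0$. Put $t=h^2-\lambda^2$ and $D=t\,d/dt=\frac12(1+\theta)\partial$. Let
$$A_i=\int_0^1\phi_i(z)(\lambda^2+tz)^{-1/2}dz,\qquad\phi_1=(1-z)^\kappa,\quad\phi_2=\phi_1^2,\quad\phi_3=z\phi_1.$$
The weight at distance $y\in(\lambda,h)$ is proportional to $(h^2-y^2)^\kappa$. Substituting $y^2=\lambda^2+tz$ gives
$$v:=R/\delta=A_2/(tA_1^2),\qquad\bar\mu:=h^2\mu=\lambda^2+tA_3/A_1.$$
Let $E_i$ denote expectation under the normalized integrand of $A_i$. Put $q(z)=tz/(\lambda^2+tz)\in[0,1]$ and $q_i=E_iq$. Differentiation gives
$$D\log A_i=-\tfrac12q_i,\qquad D^2\log A_i=-\tfrac12E_i\{q(1-q)\}+\tfrac14\operatorname{Var}_iq,$$
and hence
$$-\min\{\tfrac18,\tfrac12q_i\}\le D^2\log A_i\le\min\{\tfrac1{16},\tfrac14(1-q_i)\}.\tag{5.2}$$

We claim that $q_1\le2q_2$. Under $E_1$, write $z=y(2-y)$ with $y\in[0,1]$. The density of $y$, divided by the density defining $E_2$, is proportional to
$$\{(1-y)^{-2}+q(y)(1-y)^{-1}\}^{-1/2}.$$
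This is decreasing, so $E_1q(y)\le q_2$. Since $q(z)\le q(2y)\le2q(y)$, the claim follows.

Put $x=1-q_1$. Then
$$\rho:=-D\log v=x+\tfrac12q_2>0,\qquad
\varsigma:=D\log(\bar\mu-\lambda^2)=1-\tfrac12(q_3-q_1)\ge1-\tfrac12x>0.$$
By (5.1), $a$ and $b$ are positive. By (5.2), $D\rho\le\frac12(q_2+x)\le\rho$ and $D\varsigma\ge-3/16$.

Now $-Dv=\rho v$ and $D(\bar\mu^2)=2\bar\mu\varsigma(\bar\mu-\lambda^2)$, with $\bar\mu$ increasing. Using $q_2\ge(1-x)/2$, we obtain
$$D\log\frac{D(\bar\mu^2)}{-Dv}\ge\varsigma-\frac3{16\varsigma}+\rho-1
\ge\frac{1+x}4-\frac3{8(2-x)}\ge\frac1{16}.$$
The ratio on the left is $4h^3\delta^2b/a$, so $c>0$.

Finally, (5.1) gives $\int P_\theta\dot P_\theta=-a(\theta)$, so $\dot P_\theta\ne0$. The Fourier transform of the density $Q_\theta$ equals one only at zero. Hence $J(\theta)>0$ for the relevant $\theta<1$, where $J$ is clearly continuous. For $\theta>1/2$, the function $Q_\theta*\dot Q_\theta-\dot Q_\theta$ splits into five pieces with disjoint supports. Their squared integrals depend only on $P_\theta$ and $\dot P_\theta$, and the two pieces from $\dot Q_\theta$ contribute $\frac12\int\dot P_\theta^2$. So $J$ has a positive limit at $1$. □

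The next bounds are standard in the theory of physical dependence; compare Wu (2005) and Liu and Wu (2010).

**LEMMA 2.** *Let $X$ and $X'$ be centered stationary functions of the same innovations, as in* (A.4). *For deterministic, finitely supported coefficients,*
$$\sum_k|EX_0X'_k|\le\Theta(X)\Theta(X'),\qquad
\Big\|\sum_i\alpha_iX_i\Big\|_4\le C\Theta(X)\Big(\sum\alpha_i^2\Big)^{1/2},$$
$$\Big\|\sum_{i,j}\alpha_{ij}(X_iX'_j-EX_iX'_j)\Big\|_2\le C\Theta(X)\Theta(X')\Big(\sum\alpha_{ij}^2\Big)^{1/2}.$$

PROOF. Expand a centered variable $Z$ in martingale differences with respect to $\sigma(\xi_i:i\le u)$. The $u$th difference has $L^p$ norm at most $\|Z-Z^{(u)}\|_p$. Orthogonality gives the first bound. Burkholder's inequality gives
$$\|Z\|_p^2\le C\sum_u\|Z-Z^{(u)}\|_p^2,\qquad p=2,4.$$
The second bound follows by Young's convolution inequality. For the bilinear form, $\|Z-Z^{(u)}\|_2$ is at most
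$$\sum_i\|X_i-X_i^{(u)}\|_4\Big\|\sum_j\alpha_{ij}X'_j\Big\|_4+\sum_j\|X'_j-X_j'^{(u)}\|_4\Big\|\sum_i\alpha_{ij}X_i\Big\|_4.$$
Apply the second bound, and then Young's inequality again. □

We next record the behavior of the weights. Put $p_i=2w_{l+i}$ and $y_i=\lambda+i/\eta$ for $i\ge1$. Define $P_\theta^{[r]}$ by
$$\partial^r\{\nu^{-1}P_\theta(t/\nu)\}=\nu^{-1}P^{[r]}_\theta(t/\nu),\qquad r=0,1,2.$$
Thus $P^{[1]}_\theta=\dot P_\theta$. These functions vanish beyond $1$ and have uniformly bounded supremum and variation. This follows from (A.2) when $\theta\to0$, and from the factorization in the proof of Lemma 1 for beta kernels. Their integrals are $1$, $0$ and $0$.

Riemann sums for such functions have error $O(1/\nu)$. Therefore
$$\partial^rp_i=\nu^{-1}P_\theta^{[r]}(i/\nu)+O(\nu^{-2})1\{i\le\nu\},\qquad r=0,1,2.\tag{5.3}$$
Each sequence $\partial^rw$ has supremum and total variation $O(1/\nu)$. For $r\ge1$, it sums to zero *over each of the two windows separately*.

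PROOF OF (3.1). Put
$$\Delta(x,y)=\tfrac12\{m(x+y)+m(x-y)\}-m(x),\qquad\beta(x)=\sum_ip_i\Delta(x,y_i).$$
Up to a term free of $h$, $E\,\mathrm{CV}$ equals $M=B+V$, where
$$B=n^{-1}\sum_jW(x_j)\beta(x_j)^2,\qquad
V=n^{-1}\sum_jW(x_j)\sum_k\gamma(gk)\{(w*w)_k-2w_k\}.$$

*The variance term.* For $r\le2$, the properties of the weights give
$$\partial^r(w*w)_k=\partial^r(R/\nu)+O\big(\nu^{-2}+\nu^{-1}\min\{|k|/\nu,1\}\big).$$
If $l$ and $g$ are constant, then
$$\nu\,\partial^rw_k=(-1)^rK(0)+O(\min\{|k|/\nu,1\}),\qquad|k|>l;$$
in that case put $\tau=0$. Otherwise put $\tau=\sum_{k>l}|\gamma(gk)|$, which tends to zero, and use $\partial^rw_k=O(1/\nu)$. In both cases,
$$\partial^rV=-\partial^{r-1}\{W_1U(\theta)/\nu\}+O(\epsilon/\nu),\qquad r=1,2,\tag{5.4}$$
where
$$\epsilon=\epsilon(\nu)=\nu^{-1}+\tau+\sum_k|\gamma(k)|\min\{|k|/\nu,1\}\to0.$$

*The bias term.* Uniformly for $x\in\mathcal D$ and $\lambda\le y\le h$,
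$$\Delta(x,y)=\tfrac12f(x)y^2+o(h^2),\qquad
\Delta(x,y)-\Delta(x,\lambda)=\tfrac12f(x)(y^2-\lambda^2)+o(h\delta).$$
Since $\sum_i\partial^rp_i=0$ for $r=1,2$, (5.3) yields
$$\beta=\tfrac12fh^2\mu+o(h^2),\qquad
\partial^r\beta=\tfrac12f\,\partial^r(h^2\mu)+o(h\delta),\tag{5.5}$$
with $\partial^r(h^2\mu)=O(h\delta)$. By (5.1), $\partial^rB=\partial^{r-1}(Ih^3\delta b)+o(h^3\delta)$. Consequently,
$$\partial^rM=\partial^{r-1}\Big\{\frac{W_1U}\nu(\Psi-1)\Big\}+o(\Lambda),\quad r=1,2,\qquad
\Psi=\frac{\eta h^3\delta^2Ib}{W_1U}.\tag{5.6}$$

*The minimizer.* Nonnegativity of the spectral density gives $S_g\ge S_1/g$, and $S_g\to\gamma(0)$ if $g\to\infty$. Either $T\to0$, or $\theta\to0$ and $U(0)>0$. Lemma 1 therefore gives
$$U\asymp1,\qquad\Psi\asymp\nu^2(l+\nu)^3/\eta^4,\qquad\partial\log\Psi=c(\theta)+o(1)\ge1/C.$$
So $\Psi=1$ at a unique point $\nu_*\asymp N$, and this point is interior to the search range.

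Note that $\Lambda\asymp(1+\Psi)/\nu$. For each $e>0$ and large $n$, the ratio $\partial M/\Lambda$ is therefore negative and bounded away from zero on $\nu\le(1-e)\nu_*$. It is positive and bounded away from zero on $\nu\ge(1+e)\nu_*$. Hence $\nu_0/\nu_*\to1$, which proves (3.1) and $\nu_0\asymp N$.

Equation (5.6) also gives, whenever $\nu/\nu_0\to1$,
$$\partial^2M(\nu)=\nu_0^{-1}\{W_1U(\theta_0)c(\theta_0)+o(1)\}.\qquad\square\tag{5.7}$$

PROOF OF THEOREM 1. As in Härdle, Hall and Marron (1988), we linearize the equation $\partial\,\mathrm{CV}=0$. Let $u_k=w_k-1\{k=0\}$, and write $(u\varepsilon)_j=\sum_ku_k\varepsilon_{j+gk}$, with the same notation for other filters. Then $\mathrm{CV}-E\,\mathrm{CV}=Z_1+Z_2=:Z$, where
$$Z_1=\frac2n\sum_jW(x_j)\beta(x_j)(u\varepsilon)_j,\qquad
Z_2=\frac1n\sum_jW(x_j)\{(u\varepsilon)_j^2-E(u\varepsilon)_j^2\}.$$

*Step 1: the linear term.* For $r=1,2$, the coefficient of $\varepsilon_i$ in $n\partial^rZ_1$ is a fixed linear combination of the sums
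$$\sum_k\partial^{r_1}u_k\,(W\partial^{r_2}\beta)(x_i-k/\eta),\qquad r_1+r_2=r.$$
Each is $o(h\delta)$. If $r_2\ge1$, this follows from (5.5), the uniform continuity of $Wf$, and $\sum_k\partial^{r_1}u_k=0$.

If $r_2=0$, then $\partial^{r_1}u$ sums to zero over each window of width $\delta$. Also $W\beta$ has Lipschitz constant $o(h)$, because $\beta=O(h^2)$ and
$$\beta'(x)=\sum_ip_i\big[\tfrac12\{m'(x+y_i)+m'(x-y_i)\}-m'(x)\big]=o(h).$$
This again gives $o(h\delta)$.

Since $h\delta\le(h^3\delta)^{1/2}\le\nu^{1/2}\Lambda$, Lemma 2 shows that
$$\|\partial^rZ_1\|_2=o\{(\nu/n)^{1/2}\Lambda\},\qquad r=1,2.\tag{5.8}$$

*Step 2: the quadratic term and consistency.* Every term of $n\partial^rZ_2$, $r=1,2$, pairs two filters. One has bounded $\ell^1$ norm and the other has entries $O(1/\nu)$. Each is supported on at most three intervals of length at most $\nu$. The resulting matrix has entries $O(1/\nu)$, and $O(\nu)$ nonzero entries in each row and column, however large $l$ and $g$ are. Lemma 2 gives
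$$\|\partial^rZ_2\|_2\le C(n\nu)^{-1/2}\le C(\nu/n)^{1/2}\Lambda.\tag{5.9}$$

On an interval $[\nu_1,2\nu_1]$, the supremum of $|\partial Z|$ is at most $|\partial Z(\nu_1)|+\int|\partial^2Z|\,d\nu/\nu$. Summing over dyadic intervals, we find
$$E\sup_{\nu^-\le\nu\le\nu^+}|\partial Z|/\Lambda\le C(\nu^+/n)^{1/2}\to0.$$
The sign argument used for $M$ thus applies to $\mathrm{CV}$, and $\hat\nu/\nu_0\to1$ in probability.

By (5.8) and (5.9) with $r=2$, for $0<e<1$,
$$E\sup_{|\log(\nu/\nu_0)|\le e}|\partial Z(\nu)-\partial Z(\nu_0)|\le Ce(n\nu_0)^{-1/2}.$$
With probability tending to one, $\partial\,\mathrm{CV}(\hat\nu)=0=\partial M(\nu_0)$. Combining these facts with (5.7) and (5.8) gives
$$(n/\nu_0)^{1/2}\log\frac{\hat\nu}{\nu_0}=-\frac{(n\nu_0)^{1/2}\,\partial Z_2(\nu_0)}{W_1U(\theta_0)c(\theta_0)}+o_p(1).\tag{5.10}$$

*Step 3: reduction to finite range.* Set $\nu=\nu_0$. By passing to subsequences, we may assume that $\theta_0$ converges. We have
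$$(n\nu)^{1/2}\partial Z_2=2(n\nu)^{-1/2}H,\qquad H=\sum_{i,j}\alpha_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j),$$
where $\alpha_{ij}=0$ unless $g$ divides $j-i$, and
$$\alpha_{i,i+gk}=\nu\sum_su_s\,W(x_{i-gs})\,\partial w_{s+k}.$$

Following Liu and Wu (2010), approximate $\varepsilon_j$ by $\varepsilon_j'=E(\varepsilon_j\mid\xi_{j-r},\dots,\xi_{j+r})$. The $k$th summand of $\Theta(\varepsilon-\varepsilon')$ is at most
$$2\min\{\|\varepsilon_k-\varepsilon_k^{(0)}\|_4,\ \|\varepsilon_0-\varepsilon_0'\|_4\}.$$
So $\Theta(\varepsilon-\varepsilon')\to0$ as $r\to\infty$. Truncating $\varepsilon'$ at a high level and recentering adds arbitrarily little to this distance.

By Lemma 2, the approximation changes $(n\nu)^{-1/2}H$ in $L^2$, and changes $\Omega_g$, by arbitrarily small amounts, uniformly in $n$. It suffices, therefore, to treat bounded errors with a finite range of dependence.

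*Step 4: cumulants.* Put $z=\nu(u*\partial w)$. This sequence is symmetric and has bounded supremum and variation. By (5.3),
$$z_k=(Q_\theta*\dot Q_\theta-\dot Q_\theta)(k/\nu)+O(1/\nu),\qquad\sum_kz_k^2=\nu\{J(\theta)+o(1)\}.$$
Also $\alpha_{i,i+gk}=W(x_i)z_k+O(h)$, and both terms vanish outside a set of $O(\nu)$ values of $k$. Hence
$$\sum\alpha_{ij}^2=n\nu\{W_2J(\theta)+o(1)\}.$$

Transposing $\alpha$ changes it by $o((n\nu)^{1/2})$ in Frobenius norm. So does shifting its two indices by fixed amounts $k\equiv k'\pmod g$. If $k\not\equiv k'$, the shifted and unshifted matrices have disjoint supports. The fourth cumulants of the errors contribute $O(n)$ to $\operatorname{Var}H$. Since $\sum_{k\equiv k'}\gamma(k)\gamma(k')=\Omega_g$, it follows that
$$\operatorname{Var}H=2n\nu\{\Omega_gW_2J(\theta)+o(1)\}.$$

For $r\ge3$, use the product formula for cumulants [Brillinger (1981), Theorem 2.3.2]. It expresses the joint cumulant of $r$ products $\varepsilon_i\varepsilon_j$ as a sum, over indecomposable partitions of the $r\times2$ table of factors, of products of the cumulants of the blocks.

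Only partitions without singletons contribute, so there are at most $r$ blocks. Within a block, the indices must lie a bounded distance apart. Indecomposability means that the factors $\alpha_{ij}$ connect the blocks. Along a spanning tree there are $O(n)$ choices of indices for the first block and $O(\nu)$ for each further block.

The $r$th cumulant of $(n\nu)^{-1/2}H$ is thus $O\{(\nu/n)^{r/2-1}\}$, which tends to zero. Hence the numerator in (5.10) is asymptotically normal with variance $8\Omega_gW_2J(\theta_0)$.

As $n/\nu_0=g/\delta_0$, this proves (3.2). The remaining assertions follow from $\nu_0\asymp N$, Lemma 1 and $S_g^2\le\Omega_g\le(\sum|\gamma(k)|)^2$. □

Theorems 2 and 3 need a more precise form of (3.1). Define
$$f_{1,y}(x)=\tfrac12\int_{-1}^1f(x+ty)\,dt,\qquad f_{2,y}(x)=\int_{-1}^1(1-|t|)f(x+ty)\,dt,$$
and $I(y,y')=\int Wf_{1,y}f_{2,y'}$. Let
$$h_A=\{W_1S_1a(0)/(nIb(0))\}^{1/5}.$$

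**LEMMA 3.** *For any constants $I_n\to I$,*
$$\frac{\eta h_0^3\delta_0^2I_nb(\theta_0)}{W_1U(\theta_0)}=1+O\Big(\epsilon(\nu_0)+\sup_{\lambda\le y,y'\le h_0}|I(y,y')-I_n|\Big).\tag{5.11}$$
*For $0\le y,y'\le h$,*
$$|I(y,y')-I|\le C\omega(h)\{\omega(h)+h\}.\tag{5.12}$$
*Moreover, $h_M/h_A\to1$, and under* (3.3),
$$h_M/h_A-1=O\big(n^{-2/5}+\omega(h_M)\{\omega(h_M)+h_M\}\big).\tag{5.13}$$

PROOF. We have $\Delta(x,y)=\frac12y^2f_{2,y}(x)$, and its $y$-derivative is $yf_{1,y}(x)$. The mixed derivative of $\Delta$ is bounded, so $\partial\beta$ has $x$-derivative $O(\delta)$. Hence $W\beta\,\partial\beta$ has Lipschitz constant $O(h^2\delta)$. Replacing the design average in $\partial B$ by an integral gives
$$\partial B=\sum_{i,j}p_j\,\partial p_i\;y_j^2\int_\lambda^{y_i}yI(y,y_j)\,dy+O(h^3\delta/\nu).\tag{5.14}$$
If $I(y,y_j)$ is replaced by $I_n$, the double sum becomes $h^3\delta\{I_nb+O(1/\nu)\}$. The replacement costs at most $Ch^3\delta\sup|I(y,y')-I_n|$. Now (5.4) and $\partial M(\nu_0)=0$ give (5.11).

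Next, write $F=Wf$. Then
$$I(y,y')-I=\int W(f_{1,y}-f)(f_{2,y'}-f)+\int F(f_{1,y}-f)+\int F(f_{2,y'}-f),\tag{5.15}$$
$$\int F\{f(\cdot+y)+f(\cdot-y)-2f\}=-\int\{F(\cdot+y)-F\}\{f(\cdot+y)-f\}.\tag{5.16}$$
Both averages are symmetric, so the Cauchy–Schwarz inequality gives (5.12).

Finally, $d_M$ has the form of $M$ with $g=1$ and $l=0$, except that the central weight is retained and the term $-2w_k$ is absent. Retaining that weight adds a mass $O(1/\nu)$ at $y=0$ and leaves (5.3) valid. So (5.4), (5.6), (5.11) and (5.14) hold for $d_M$, with $T=\tau=0$. Under (3.3), $\epsilon(\nu)=O(\nu^{-1/2})$ in this case. The claims about $h_M$ follow. □

PROOF OF THEOREM 2. Let $L(\nu)$ be the logarithm of (2.1), evaluated at $\nu$ in place of $\hat\nu$. By (5.1), $\partial L=c/5$. Here $\Omega_1=S_1^2$ and $U=S_1a+O(\tau)$. Theorem 1 and Lemma 1 therefore give
$$\frac{\log\tilde h_l-L(\nu_0)}{\tilde\sigma(\hat\theta)\hat\delta^{1/2}}\Rightarrow N(0,1).\tag{5.17}$$
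By (5.11),
$$L(\nu_0)=\log h_A-\tfrac15\log(I_n/I)+O\Big(\epsilon(\nu_0)+\sup_{\lambda\le y,y'\le h_0}|I(y,y')-I_n|\Big).\tag{5.18}$$
Taking $I_n=I$ proves consistency.

Now assume (3.3) and $l\ge n^{1/5}$. Then $\epsilon(\nu_0)=O(N^{-1/2})+o(l^{-1/2})$. Since $N/n^{1/2}\to\infty$ and $lN\ge n/C$, we have $\epsilon(\nu_0)=o(\delta_0^{1/2})$.

For (a), take $I_n=I$ and use (5.12), (5.13) and $h_0\asymp n^{-1/5}+\lambda$. This proves (3.4). The other assertions follow by comparing $h_0^{2s}$ with $\delta_0^{1/2}\asymp(nh_0^3)^{-1/4}$.

For (b) and (c), take $I_n=I(\lambda,\lambda)$, with $q=1$ in (b). Since $f$ is locally bounded, both averages are Lipschitz in $\log y$. The supremum in (5.18) is therefore $O(\delta_0/\lambda)$. For the stated choice of $l$,
$$\delta_0^{1/2}\asymp\lambda^{2q}\asymp n^{-2q/(8q+3)},\qquad\delta_0/\lambda=o(\delta_0^{1/2}).$$
Also $h_M/h_A-1=O(n^{-2/5})$. Thus
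$$L(\nu_0)-\log h_M=-\tfrac15\log\{I(\lambda,\lambda)/I\}+o(\delta_0^{1/2}).$$

If $m\in C^4$, Taylor expansion gives
$$I(\lambda,\lambda)=I+\tfrac14\lambda^2\int Wff''+o(\lambda^2).$$
Together with (5.17), (3.1) and $\theta_0\to1$, this proves (b).

If $m\in C^{2q+2}$, then $\log\{I(\lambda,\lambda)/I\}$ is a linear combination of $\lambda^2,\dots,\lambda^{2q-2}$, plus $O(\lambda^{2q})$. The weights $\pi_j$ cancel these powers. Applying (5.17) to each of $l,2l,\dots,ql$ proves (c). □

PROOF OF THEOREM 3. Here $\theta_0=O(n^{-4/5})$ and $\epsilon(\nu_0)=O(n^{-2/5})$. Under the condition in (a), Lemma 3 gives $g^{-1/5}h_0/h_M=\varrho+o(n^{-1/10})$. Part (a) then follows from Theorem 1.

For (b), put $v_k=2^{k^2}$ and choose $m$ with
$$f(x)=2+\sum_{k\ge1}v_k^{-1/4}\cos(v_kx).$$
This function is positive and Hölder continuous of order $1/4$. Write $v=v_k$. Since $v_{k+1}/v_k\to\infty$, uniformly for $|y|\le C/v$,
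$$f(x+y)-f(x)=v^{-1/4}\{\cos v(x+y)-\cos vx+o(1)\}.$$
Insert this in (5.15) and (5.16), and use the Riemann–Lebesgue lemma. For $0<y,y'\le C/v$,
$$I(y,y')=I+\tfrac12W_1v^{-1/2}\Big\{\frac{\sin vy}{vy}\cdot\frac{2(1-\cos vy')}{(vy')^2}-1+o(1)\Big\}.$$

Fix $t>0$ and take $n=n_k=\lfloor(v_k/t)^5\rfloor$. Let $\varphi(x)=\int K(u)\cos(xu)\,du$. For $h\asymp n^{-1/5}$, (5.14) gives, for both $M$ and $d_M$,
$$\partial B=h^4\big[Ib(0)+v^{-1/2}\{\Gamma(vh)+o(1)\}\big],$$
where
$$\Gamma(x)=\tfrac12W_1\Big[x^{-3}\frac d{dx}\{1-\varphi(x)\}^2-b(0)\Big].$$
As $x\to0$, $\Gamma(x)\sim-\frac18W_1x^2\int u^2K\int u^4K$.

Put $C_A=n^{1/5}h_A$, which is a constant. Solving the two first-order conditions with (5.4), we obtain
$$n^{1/10}\log\frac{h_0}{\varrho h_M}\to\frac{\Gamma(tC_A)-\Gamma(t\varrho C_A)}{5t^{1/2}Ib(0)}.$$
For $\varrho\ne1$ and small $t$, this limit is not zero. Theorem 1 now gives (b). □

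## References

BENHENNI, K., GIRARD, D. A. and LOUHICHI, S. (2021). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164.

BHATTACHARYA, A. and HART, J. D. (2016). Partitioned cross-validation for divide-and-conquer density estimation. arXiv:1609.00065.

BRILLINGER, D. R. (1981). *Time Series: Data Analysis and Theory*, expanded ed. Holden-Day, San Francisco.

CHU, C.-K. and MARRON, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* **19** 1906–1918.

DE BRABANTER, K., CAO, F., GIJBELS, I. and OPSOMER, J. (2018). Local polynomial regression with correlated errors in random design and unknown correlation structure. *Biometrika* **105** 681–690.

HALL, P., LAHIRI, S. N. and POLZEHL, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* **23** 1921–1936.

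HÄRDLE, W., HALL, P. and MARRON, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83** 86–101.

HART, J. D. and VIEU, P. (1990). Data-driven bandwidth choice for density estimation based on dependent data. *Ann. Statist.* **18** 873–890.

HART, J. D. and YI, S. (1998). One-sided cross-validation. *J. Amer. Statist. Assoc.* **93** 620–631.

LIU, W. and WU, W. B. (2010). Asymptotics of spectral density estimates. *Econometric Theory* **26** 1218–1245.

MARRON, J. S. (1987). Partitioned cross-validation. *Econometric Rev.* **6** 271–284.

SAVCHUK, O. Y., HART, J. D. and SHEATHER, S. J. (2010). Indirect cross-validation for density estimation. *J. Amer. Statist. Assoc.* **105** 415–423.

WU, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.
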